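# Regularized Weakly Submodular Maximization with Approximate Oracles and Few Random Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider maximizing $f-c$ over the subsets of $n$ elements. The utility $f$ is monotone with submodularity ratio $\gamma$, the cost $c$ is modular, and $f$ is available only through a fixed oracle with additive error $\delta$. The deterministic guarantee of Zhu, Basu and Pavan loses a term of order at least $n\delta$. We study how much randomness is needed to reduce this term.

Suppose an algorithm uses polynomially many queries and $B$ random bits, and has expected profit at least $\alpha f(\mathrm{OPT})-\beta c(\mathrm{OPT})-\Lambda\delta$ for constants $\alpha,\beta>0$. We prove that

$$\Lambda=\tilde\Omega\left(\sqrt n+\frac{n^{2/3}+(1-\gamma)n}{\sqrt{B+1}}\right).$$

For submodular $f$, and every $B$ above a polylogarithmic threshold, we give an algorithm that matches this bound within a factor $n^\mu$, for any fixed $\mu>0$. Up to such factors, the optimal loss $\sqrt n\,\delta$ costs $n^{1/3}$ random bits when $\gamma=1$, and $n$ random bits for every fixed $\gamma<1$. For fixed $\gamma<1$, we match the lower bound only at the two ends of the range of $B$.

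## 1 Introduction

Seed selection, sensor placement and experimental design all weigh a utility against the price of the chosen elements. The utility is often computed from a sketch or a learned model. Its values then contain errors that repeated evaluation cannot remove.

**Driving Problem.** Zhu et al. (2024) formulate this as *Regularized Unconstrained Approximate-Submodular Maximization* (RUASM). The goal is to maximize $h=f-c$, given queries to a fixed function $\tilde f$ with $|\tilde f-f|\le\delta$.

**Hardness.** Even with exact values, no constant fraction of the optimal profit can be guaranteed efficiently. Guarantees therefore weight utility and cost differently. We say that an algorithm has *amplification* $\Lambda$ if, for some constants $\alpha,\beta>0$, its output $\tilde S$ satisfies

$$\mathbb E\,h(\tilde S)\ge\alpha f(\mathrm{OPT})-\beta c(\mathrm{OPT})-\Lambda\delta\tag{1}$$

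on every instance. Our lower bound holds for any choice of these constants.

**Randomized vs. Deterministic Algorithms.** Zhu et al. argue for deterministic algorithms because their guarantees hold on every run. With an inexact oracle, however, randomness has an additional use: averaging over random sets weakens the errors. We measure this effect by counting random bits.

**State of the Art.** For exact oracles and $\gamma=1$, ROI-Greedy (Jin et al., 2021) has profit at least $\Phi(f(\mathrm{OPT}),c(\mathrm{OPT}))$, where

$$\Phi(a,C)=\int_0^1(a-C/t)_+\,dt.$$

This equals $a-C-C\ln(a/C)$ when $a\ge C>0$, and it is always at least $a/2-C$.

Zhu et al. state a related guarantee for all $\gamma$ and for approximate oracles. On unit costs its amplification is $O(n/\gamma)$. Their analysis bounds a current marginal gain by an earlier one, which is justified only for $\gamma=1$. We do not rely on it, and Appendix A obtains $O(n/\gamma)$ for all $\gamma$ by a slower deterministic method.

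On the negative side, Horel and Singer (2016) show that relative errors polynomially above $n^{-1/2}$ defeat every polynomial-query algorithm under a cardinality constraint. The corresponding barrier here is an amplification of about $\sqrt n$.

This leaves the following question: *how far can the factor $n$ be reduced with a given number of random bits?*

**Our Contributions.** Our main result is a lower bound for every number of random bits and every query budget. For submodular utilities we give a matching algorithm. With $B=n^\tau$ bits, $\tau>0$, the optimal exponent of $n$ in the amplification is

$$\max\{2/3-\tau/2,\ 1/2\}.$$

In particular, fix a small $\mu>0$ and aim for amplification $O(n^{1/2+\mu})$ with polynomially many queries.

- For $\gamma=1$, $\tilde\Omega(n^{1/3-2\mu})$ bits are necessary and $\tilde O(n^{1/3})$ suffice.
- For every fixed $\gamma<1$, $\tilde\Omega(n^{1-2\mu})$ bits are necessary and $\tilde O(n)$ suffice.

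For fixed $\gamma<1$, the factor $n$ of Zhu et al. is optimal among deterministic polynomial-query algorithms, up to a factor $\log n$.

| Result | Utility | Random bits | Amplification |
|---|---|---|---|
| Zhu et al., as stated, unit costs | any $\gamma$ | $0$ | $O(n/\gamma)$ |
| Corollary 2 | fixed $\gamma<1$ | $B$ | $\tilde\Omega(\sqrt n+n/\sqrt{B+1})$ |
| Corollary 2 | $\gamma=1$ | $B$ | $\tilde\Omega(\sqrt n+n^{2/3}/\sqrt{B+1})$ |
| Theorem 6 | $\gamma=1$ | $O(m\log^3n)$, $1\le m\le n^{1/3}$ | $O(n^{2/3+\mu}/\sqrt m)$ |
| Theorem 11 | fixed $\gamma$ | $O(n\log n)$ | $O(\sqrt n)$ |

*Table 1: Bounds for polynomially many queries. Our algorithms establish tightness and are far from linear time.*

### 1.1 Related Works

**Inexact Oracles.** Hassidim and Singer (2017) study stochastic and adversarial errors in submodular maximization. Gong et al. (2023) treat regularized objectives under noise, and Aggarwal (2026) studies persistent additive errors under matroid constraints. Risteski and Li (2016) use random smoothing against adversarial errors in convex optimization. Theorem 11 applies that idea and is included for its bit count.

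**Limited Randomness.** The closest construction to ours that we know is the $\Omega(n^{4/3})$ deterministic lower bound of Jiang et al. (2026) for attaining $1-1/e$ with exact values. They also use an exponential reference function and fit a hidden set to a recorded transcript. Our instance must fit the transcripts of up to exponentially many seeds. Cohen et al. (2026) prove lower bounds for limited randomness in adaptive data analysis.

Our algorithm uses the generator of Nisan and Wigderson (1994), with a version of the weak designs of Raz et al. (2002). Its outer loop follows the decreasing thresholds of Badanidiyuru and Vondrák (2014). It discards candidates in rounds, as in Fahrbach et al. (2019).

## 2 Preliminaries

**Notations.** The ground set $V$ has $n$ elements. Costs are positive, $f$ is monotone with $f(\emptyset)=0$, and $\mathrm{OPT}$ maximizes $h=f-c$. We write $f(T\mid S)=f(S\cup T)-f(S)$. The symbols $\tilde O$ and $\tilde\Omega$ hide powers of $\log n$.

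**Definition 1** (Das and Kempe, 2011). The function $f$ is *$\gamma$-submodular* if $\sum_{u\in T\setminus S}f(u\mid S)\ge\gamma f(T\mid S)$ for all $S,T$. The case $\gamma=1$ is submodularity.

**Definition 2.** A *$(B,Q)$-algorithm* uses at most $B$ unbiased random bits and $Q$ queries on every run.

**Oracles.** The algorithm knows $c$, $\gamma$ and $\delta>0$. Both $f$ and $\tilde f$ are fixed before its bits are drawn. Computation between queries is unrestricted.

We use two published tools.

**Fact A** (Talagrand, 1995; Ledoux, 2001, Corollary 4.10). Let $w$ have independent coordinates, each in an interval of length $K$. Let $X$ be convex and $L$-Lipschitz in the Euclidean norm. Then $X(w)$ differs from its median by at least $t$ with probability at most $4e^{-t^2/(4K^2L^2)}$.

**Fact B** (Bellare et al., 1993). The mean of a function $\{0,1\}^d\to[0,1]$ can be estimated within $\zeta$, with failure probability at most $p$, using $O(\zeta^{-2}\log(1/p))$ evaluations and $O(d+\log(1/(p\zeta)))$ random bits.

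## 3 The Lower Bound

### 3.1 Overview and Techniques

We run the algorithm, with every seed, against an oracle under which no set is profitable. We then plant a valuable set using random linear weights $w$. These weights shift a typical answer by about $\sqrt n$, so we cancel them on the recorded sets with a smooth correction.

A soft maximum over the recorded sets is such a correction, but its error can grow linearly in $B$. The key observation is that most of this error does not depend on $w$. We subtract the expected correction, which is equally smooth. What remains is the fluctuation of a log-partition function. As in the standard concentration argument for free energies, it grows only like $\sqrt B$.

**Theorem 1.** *Let $\gamma\in(0,1]$, $K\ge3$, $n\ge400K$, $Q\ge1$ and $B\ge0$. Put $\ell=\ln(nQ)$, $\kappa=\max\{n^{-1/3},1-\gamma\}$, and*

$$\delta_1=\frac{192K^{3/2}\sqrt{(B+\ell)\ell}}{\kappa},\qquad\delta_2=K\sqrt{n\ell},\qquad\delta=\min\{\delta_1,\delta_2\}.$$

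*For every $(B,Q)$-algorithm there is a unit-cost instance with a monotone $\gamma$-submodular $f:2^V\to[0,n]$ and oracle error $\delta$ such that*

$$f(\mathrm{OPT})\ge n/5,\qquad c(\mathrm{OPT})\le n/K,\qquad\Pr[h(\tilde S)\le\delta]\ge1-1/n.$$

**Corollary 2.** *Every $(B,Q)$-algorithm satisfying (1) has*

$$\Lambda+2=\Omega\left(\sqrt{\frac n\ell}+\frac{n^{2/3}+(1-\gamma)n}{\sqrt{(B+\ell)\ell}}\right),$$

*where the implied constant depends only on $\alpha$ and $\beta$.*

*Proof.* Take $K=\max\{3,10\beta/\alpha\}$. The expected profit is at most $\delta+1\le2\delta$, so (1) gives $(\Lambda+2)\delta\ge\alpha n/10$. ∎

### 3.2 Theoretical Analysis of Theorem 1

Lemma 3 shows that any sufficiently smooth correction gives a valid instance. Lemma 4 bounds the error of our correction. The proof of the theorem combines them.

Let $\phi(t)=n(1-e^{-t/n})$. For each seed, run the algorithm with unit costs and oracle $\phi(|S|)$. Record its queries, its output and $\emptyset$, which are at most $3Q$ sets. The family $\mathcal F$ of all recorded sets has size at most $3Q2^B$.

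Put each element in a set $O$ independently with probability $1/(2K)$, and define

$$w_u=K\,\mathbf 1[u\in O]-\tfrac12.$$

Then $\mathbb Ew_u=0$, $\mathbb Ew_u^2\le K/2$ and $|w_u|\le K$. We identify sets with their indicator vectors.

#### 3.2.1 Useful Lemmas

**Lemma 3.** *Let $g$ be smooth on $[0,1]^V$, with $|\partial_ug|\le\kappa/4$ and $|\partial_{uv}g|\le\kappa^3/16$. Define*

$$y(x)=\sum_u(1+w_u)x_u-g(x)+g(0),\qquad f(S)=\phi(y(S)).$$

*Then $f$ is normalized, monotone and $\gamma$-submodular. If $n/(4K)\le|O|\le3n/(4K)$, then $\mathrm{OPT}=O$ and $f(O)\ge n/5$.*

*Proof.* The derivative $\partial_uy$ is within $\kappa/4$ of $1/2$ for $u\notin O$, and within $\kappa/4$ of $K+1/2$ for $u\in O$. In particular it is at least $1/4$. Hence $y\ge0$, and $f$ is normalized and monotone.

If $\kappa=n^{-1/3}$, then

$$\partial_{uv}(\phi\circ y)=\phi'(y)\big(\partial_{uv}y-\partial_uy\,\partial_vy/n\big)\le0,$$

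so $f$ is submodular.

If $\kappa=1-\gamma$, any two values of $\partial_uy$ have ratio at least $(2-\kappa)/(2+\kappa)\ge\gamma$. Since $\phi'$ decreases, $f(u\mid S)\ge\gamma f(u\mid T)$ whenever $S\subseteq T$. Summing along a chain gives Definition 1.

Under the size assumption, $n/4\le y(O)\le(K+3/4)\cdot3n/(4K)\le n$. Thus $f(O)\ge n(1-e^{-1/4})\ge n/5$. An element outside $O$ always gains at most $3/4$, which is less than its cost. A new element of $O$ added to a subset of $O$ gains at least $K/e>1$. So $O$ is the unique optimum. ∎

Set $\lambda=\kappa/(8K)$. Let $d(x,T)=\sum_{u\in T}(1-x_u)+\sum_{u\notin T}x_u$, which is affine in $x$ and equals Hamming distance on sets. Define

$$\Psi_w(x)=\frac1\lambda\ln\sum_{T\in\mathcal F}\exp\big(\lambda w(T)-\lambda^2K\,d(x,T)\big),\qquad X_S(w)=\Psi_w(S)-w(S).$$

**Lemma 4.** *There is an event $\mathcal G$ of probability at least $0.99$ such that, for every $S\in\mathcal F$,*

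$$\Pr\big[\mathcal G\text{ and }|X_S-\mathbb EX_S|>\delta_1/2\big]\le4/(nQ)^2.$$

*Proof.* Since $e^z\le1+z+z^2$ for $|z|\le1$, we have $\mathbb Ee^{\pm\lambda w_u}\le e^{\lambda^2K/2}$. Therefore

$$Z_S=\sum_{T\in\mathcal F}\exp\big(\lambda(w(T)-w(S))-\tfrac12\lambda^2K\,d(S,T)\big)$$

has mean at most $|\mathcal F|$. Let $\mathcal G$ be the event $\sum_{S\in\mathcal F}Z_S\le100n|\mathcal F|^2$. It fails with probability at most $1/(100n)$. On $\mathcal G$, we have $\ln Z_S\le2(B+\ell)$.

The function $X_S$ is convex in $w$. Its gradient is $\mathbb E_{T\sim\pi}[\mathbf 1_T-\mathbf 1_S]$, where

$$\pi(T)\propto\exp\big(\lambda(w(T)-w(S))-\lambda^2K\,d(S,T)\big).$$

The normalizing sum is at least $1$, because it contains the term $T=S$. On $\mathcal G$, two applications of Jensen's inequality give

$$\|\nabla X_S\|^2\le\mathbb E_\pi d(S,T)\le\frac{2\ln\mathbb E_\pi e^{\lambda^2Kd(S,T)/2}}{\lambda^2K}\le\frac{2\ln Z_S}{\lambda^2K}\le\frac{4(B+\ell)}{\lambda^2K}=:L^2.$$

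Let $X'_S$ be the maximum of the tangent planes of $X_S$ at the points of $\mathcal G$. It is convex and $L$-Lipschitz, and it equals $X_S$ on $\mathcal G$. Let $M_S$ be its median. Fact A gives

$$\Pr\big[|X'_S-M_S|\ge2\sqrt{2\ell}\,KL\big]\le4/(nQ)^2,\qquad\mathbb E|X'_S-M_S|\le4\sqrt\pi KL.$$

Changing one coordinate of $w$ changes $X_S$ by at most $K$, so its range has length at most $Kn$. Comparing both $\mathbb EX_S$ and $M_S$ with $\mathbb E[X_S\mid\mathcal G]$ yields

$$|\mathbb EX_S-M_S|\le K/100+4\sqrt\pi KL/0.99\le8KL.$$

Since $\ell\ge7$, we have $(2\sqrt{2\ell}+8)KL\le6KL\sqrt\ell=\delta_1/2$. ∎

#### 3.2.2 Proof of Theorem 1

We choose $g$ according to the value of $\delta$. Call a seed *spoiled* if one of its recorded sets has $\big|y(S)-|S|\big|>\delta$.

**Case 1: $\delta=\delta_1$.** Take $g=\Psi_w-\mathbb E\Psi_w$. A first derivative of $\Psi_w$ in $x$ is $\lambda K$ times the mean of a sign. A second derivative is $\lambda^3K^2$ times the covariance of two signs. Hence

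$$|\partial_ug|\le2\lambda K=\kappa/4,\qquad|\partial_{uv}g|\le2\lambda^3K^2\le\kappa^3/16.$$

Moreover,

$$y(S)-|S|=(X_\emptyset-\mathbb EX_\emptyset)-(X_S-\mathbb EX_S).$$

By Lemma 4, the probability that $\mathcal G$ holds and a given seed is spoiled is at most $12/n^2$.

**Case 2: $\delta=\delta_2$.** Here we follow the concentration argument of Horel and Singer. Take $g=0$ and let $\mathcal G$ be the certain event. Hoeffding's inequality gives $\Pr[|w(S)|>\delta_2]\le2/(nQ)^2$. So the bound $12/n^2$ holds again.

In both cases, Markov's inequality shows that $\mathcal G$ holds with more than a $1/n$ fraction of spoiled seeds with probability at most $12/n\le0.01$. By Chebyshev's inequality, the size condition of Lemma 3 fails with probability at most $8K/n\le0.02$. We can therefore fix $w$ so that the size condition holds and at most a $1/n$ fraction of seeds is spoiled.

Take $f$ from Lemma 3. Define $\tilde f(S)=\phi(|S|)$ whenever this is within $\delta$ of $f(S)$, and $\tilde f(S)=f(S)$ otherwise. Since $\phi$ is $1$-Lipschitz on $[0,\infty)$, every unspoiled seed repeats its recorded run. Its output satisfies

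$$h(\tilde S)\le\phi(|\tilde S|)+\delta-|\tilde S|\le\delta.\qquad∎$$

## 4 The Algorithm and Approximation Results

Until Section 4.2.3, $f$ is submodular.

### 4.1 Overview and Techniques

The algorithm adds a batch only when its gain exceeds its price by more than the oracle error. The difficulty is to certify that the remaining elements have small marginal gains.

We estimate these gains by correlating oracle values with random signs. Combining $m$ independent pseudorandom batches in each query divides the effect of the errors by $\sqrt m$. For this to work, $f$ must be nearly modular on a typical batch. We arrange this at two levels. A deterministic search makes $f$ nearly modular on a large *outer* sample. Random conditioning inside that sample improves the bound by a factor $m$ on a smaller *inner* sample.

Both levels use the following construction.

**Lemma 5.** *For $X=\{0,1\}^d$ and integers $b,r\ge1$, one can use $bd$ random bits to generate elements $u_1,\dots,u_r$ and multisets $H_1,\dots,H_r$ such that:*

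1. *$u_i$ is uniform on $X$ and independent of $H_i$;*
2. *$H_i$ contains the multiset $\{u_j:j\ne i\}$, and $|H_i|\le4r|X|^{2/b}$;*
3. *the joint law is invariant under translations of $X$.*

*Proof.* For $I,I'\in[b]^d$, let $\operatorname{ag}(I,I')$ count the coordinates where they agree. For independent uniform choices, $\mathbb E2^{\operatorname{ag}(I,I')}=(1+1/b)^d\le|X|^{2/b}$. Choose $2r$ vectors whose sum over ordered pairs is at most its expectation. Keep the $r$ vectors with the smallest row sums. They satisfy

$$\sum_{j\ne i}2^{\operatorname{ag}(I_i,I_j)}\le4r|X|^{2/b}.$$

Draw a uniform $b\times d$ bit matrix. Let $u_i$ consist of the entries selected by $I_i$, one per column. For each $j\ne i$, put into $H_i$ the subcube obtained from $u_j$ by freeing the coordinates where $I_i$ and $I_j$ agree. Then $H_i$ depends only on entries not selected by $I_i$. Complementing whole columns proves invariance. ∎

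We call $H_i$ a *shadow*. A *random shadow* is $H_i$ for a uniform index $i$. In unions and differences, shadows are treated as sets.

**Our Algorithm.** Let $\epsilon=1/k$ for an integer $k$, and let $b=\lceil9/\mu\rceil$ and $s=n^{1/3}$. We may assume that $m\le s$ is a power of two. Let $\rho$ be the power of two in $[4n^{2/b},8n^{2/b})$, and put

$$\Delta=s^2\delta/\sqrt m,\qquad\omega_0=\rho^2\Delta/n.$$

The algorithm keeps a solution $S$ and modular prices $p$. To *offer* a set $T$ is to add it to $S$ if $\tilde f(S\cup T)-\tilde f(S)\ge p(T)+2\delta$. An accepted set gains at least $p(T)$. Whether or not it is accepted, submodularity ensures that from then on

$$f(T\mid S)\le p(T)+4\delta.\tag{2}$$

> **Algorithm 1.** Start with $S=\emptyset$. For each phase $j=1,\dots,k$:
>
> 1. Let $p(u)$ be the least number $\omega_0(1+\epsilon)^i$, with integer $i\ge0$, that is at least $kc(u)/j$. Offer every singleton.
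> 2. For each price $\omega\le\delta/\epsilon$, mark the elements of that price active. While some remain active, and at most $\lceil9\epsilon^{-1}\ln n\rceil$ times, call Round$(X,\omega)$. Here $X$ is a set of these active elements whose size is the largest possible power of two.
>
> Return $S$.

In a round, put $N=|X|$, $\eta=\delta/\omega$ and $\nu=\eta/\sqrt m$. The range of prices gives

$$\epsilon/\sqrt m\le\nu\le s/\rho^2.\tag{3}$$

Let $r$ be the power of two in $[\nu s,2\nu s)$. Let $Y$ be an index set of size $M=8\rho mr$. For large $n$ we have $r\ge1$, $M\le n$ and $\rho\ge56/\epsilon$.

*Outer level.* Lemma 5 on $X$ gives a sample $(v_t)_{t\in Y}$ with shadows $R_t$ of size at most $\rho M$. Let $R,R'$ be random shadows from independent copies of this sample. Write $v(T)=\{v_t:t\in T\}$. For $U\subseteq X$, let $|T|_U$ count the distinct $t\in T$ with $v_t\in U$.

*Inner level.* Lemma 5 on $Y$ gives a sample $t_1,\dots,t_r$ with shadows $H_i$ of size at most $\rho r$. Draw pairwise independent uniform signs $(\sigma_t)_{t\in Y}$, using $O(\log n)$ further bits. A *probe* consists of these objects, together with

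$$A=\{t_i:t_i\notin H_i\},\qquad P=\{t\in A:\sigma_t=1\}.$$

Each element of $A$ equals $t_i$ for exactly one $i$.

Choose $j_1\in\{0,\dots,m-1\}$ and $j_2\in\{m,\dots,2m-1\}$ uniformly. Let $W$ be the union of $j_1$ random inner shadows and the sets $P$ of $j_2$ probes. We also use one further probe and one further random inner shadow $H$. All these choices are independent of each other and of the outer level. Put $r_0=\mathbb E|A\setminus W|$.

> **Round$(X,\omega)$.**
>
> 1. Offer every possible value of $v(Y)$. With the resulting $S$ fixed, define $g(T)=f(S\cup T)/\omega$ and $G(J)=\mathbb E\,g(v(Y)\mid J)/M$. Tildes denote the same quantities computed from $\tilde f$.
> 2. Set $J=\emptyset$. While some possible $R,R'$ satisfy $\tilde G(J\cup R\cup R')\le\tilde G(J)-m/s$, add $R\cup R'$ to $J$.
> 3. Estimate every score within $\epsilon$ using Fact B. Deactivate each regular element whose estimate is at most $1+2\epsilon$.
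> 4. Offer every possible value of $J\cup R\cup R'$.

To define the terms in Step 3, let $F(T)=g(J\cup R\cup v(T))$ for $T\subseteq Y$. This is a random monotone submodular function. The *score* of $u$ is

$$\operatorname{sc}(u)=\frac{2N}{r_0}\,\mathbb E\Big[\big(\tilde F(W\cup P)-\tilde g(\emptyset)\big)\sum_{t\in A:\,v_t=u}\sigma_t\Big].$$

Also let

$$\Gamma=F(H)+F(Y\setminus H)-F(Y)-F(\emptyset).$$

Let $\hat\Gamma$ be the oracle version of $\Gamma$ plus $4\eta$, so that $0\le\Gamma\le\hat\Gamma\le\Gamma+8\eta$. An element $u$ is *regular* if

$$\mathbb E\big[\hat\Gamma\,|H|_{\{u\}}\big]\le\frac{\rho^2r}{N}\,\mathbb E\hat\Gamma.$$

This test guards against a failure of modularity that is concentrated on the few probes containing valuable elements.

**Theorem 6.** *Fix $\epsilon,\mu\in(0,1)$, let $n$ be sufficiently large, and let $1\le m\le n^{1/3}$. For monotone submodular $f$, Algorithm 1 (with $\epsilon$ rescaled) uses $n^{O(1/\mu)}$ queries and $O(m\log^3n)$ random bits. Its output satisfies*

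$$\mathbb E\,h(\tilde S)\ge\Phi\big(f(\mathrm{OPT}),c(\mathrm{OPT})\big)-\epsilon f(\mathrm{OPT})-O\big(n^{2/3+\mu}\delta/\sqrt m\big).$$

### 4.2 Theoretical Analysis of Theorem 6

Lemmas 7 and 8 analyze the outer and inner levels. Together they give Lemma 9, the guarantee for one round. Lemma 10 converts the guarantees for the phases into a bound on profit.

#### 4.2.1 Useful Lemmas

Define $F_t(T)=F(T\cup\{t\})-F(T\setminus\{t\})$, which is nonincreasing in $T$. Put

$$q_t=F_t(\emptyset)-F_t(Y),\qquad\bar q=\frac1M\sum_{t\in Y}q_t.$$

**Lemma 7.** *Step 2 makes at most $4s/m$ updates. Afterwards, $\omega|J\cup R\cup R'|\le160\rho^2\Delta$ for all $R,R'$. For every $t$,*

$$\mathbb EF_t(\emptyset)\le1+1/\rho,\qquad\mathbb E[q_t\mid R_t]\le2m/s.$$

*Proof.* Let $a(J)=\frac1N\sum_{u\in X}g(u\mid J)$. Add the elements $v_t$ in order, and use Lemma 5 and submodularity. For every $J$, this gives

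$$\mathbb E\,a(J\cup R)\le G(J)\le a(J).\tag{4}$$

We have $\eta/M\le1/(8\rho s)$. Hence $|\tilde G-G|\le1/(4s)$, and (2) gives $G(\emptyset)\le1+1/\rho$. Each update lowers $G$ by at least $m/(2s)$, which bounds the number of updates. Consequently,

$$|J\cup R\cup R'|\le(8s/m+2)\rho M\le160\rho^2\nu s^2=160\rho^2\Delta/\omega.$$

By (4), $\mathbb EF_t(\emptyset)\le G(J)\le1+1/\rho$. At termination, $G(J)-G(J\cup R\cup R')\le2m/s$ for all $R,R'$. Since $F_t(Y)\ge g(v_t\mid J\cup R\cup R_t)$, (4) also gives

$$\mathbb E[q_t\mid R_t]\le\mathbb E_R\big[a(J\cup R)-a(J\cup R\cup R_t)\big]\le2m/s.\qquad∎$$

We measure the failure of modularity on the probe by

$$D_i=\mathbf 1[t_i\notin W\cup H_i]\big(F_{t_i}(W)-F_{t_i}(W\cup H_i)\big),\qquad D=\sum_iD_i.$$

Since $A\setminus\{t_i\}\subseteq H_i$, adding elements one at a time shows that every $T\subseteq A\setminus W$ satisfies

$$0\le\sum_{t\in T}F_t(W)-F(T\mid W)\le D.\tag{5}$$

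We also have $|W\cup H_i|\le M/4$, so $r_0\ge r/2$. Translation invariance gives, for each $t\in Y$,

$$\Pr[t\in A\setminus W]=\frac{r_0}M,\qquad\Pr[t\in P]\ge\frac r{4M},\qquad\Pr[t\in H]\le\frac{\rho r}M.\tag{6}$$

**Lemma 8.** *We have $\mathbb ED\le4\nu$, and at most $N/\rho$ elements are irregular. If $U$ consists of regular elements and $z=\sqrt{r|U|/N}$, then*

$$\mathbb E\sum_iD_i\sqrt{|H_i|_U}\le25\rho^2\nu z+16\nu/\sqrt m.\tag{7}$$

*Proof.* The count of irregular elements follows by summing over $u$, since $\sum_u|H|_{\{u\}}\le\rho r$. Define

$$\theta(W,H)=\frac rM\sum_{t\notin W\cup H}\big(F_t(W)-F_t(W\cup H)\big).$$

Since $t_i$ is uniform and independent of $H_i$, the left side of (7) equals $\mathbb E[\theta(W,H)\sqrt{|H|_U}]$.

Fix the outer randomness, and write $\mathbb E_{\rm in}$ for the remaining expectation. Adding $H$ to $W$ has the same distributional effect as increasing $j_1$ by one. Telescoping over $j_1$ gives

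$$\mathbb E_{\rm in}D=\mathbb E_{\rm in}\theta(W,H)\le r\bar q/m.\tag{8}$$

By Lemma 7, $\mathbb ED\le2r/s\le4\nu$.

Now fix $H$ as well. Let $C=P\setminus(W\cup H)$ and $\chi(T)=F(H\mid T\setminus H)$. The function $\chi$ is nonincreasing, and $\chi(\emptyset)-\chi(Y)=\Gamma$. By (5) and submodularity,

$$\begin{aligned}\sum_{t\in C}\big(F_t(W)-F_t(W\cup H)\big)&\le F(C\mid W\setminus H)-F(C\mid W\cup H)+D\\&=\chi(W)-\chi(W\cup P)+D.\end{aligned}$$

Average over $W$ and the probe. Use (6) on the left. On the right, telescope over $j_2$ and use (8). We obtain

$$\mathbb E_W\theta(W,H)\le\frac4m(\Gamma+r\bar q).\tag{9}$$

We bound the two terms separately. Submodularity gives $\Gamma\le\sum_{t\in H}q_t$, so

$$\mathbb E\hat\Gamma\le\rho r\cdot2m/s+8\eta\le6\rho m\nu.$$

Cauchy–Schwarz and regularity then yield

$$\mathbb E\big[\Gamma\sqrt{|H|_U}\big]\le\sqrt{\mathbb E\hat\Gamma\cdot\mathbb E[\hat\Gamma|H|_U]}\le6\rho^2m\nu z.$$

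For the second term, $|Y|_U\le1+|R_t\cap U|$, where the intersection is counted with multiplicity. By invariance, $\mathbb E|R_t\cap U|\le\rho M|U|/N$. Lemma 7 and Jensen's inequality give

$$\mathbb E\big[q_t\sqrt{|Y|_U}\big]\le\frac{2m}s\sqrt{1+\rho M|U|/N}.$$

Given the outer randomness, the mean of $\sqrt{|H|_U}$ is at most $\sqrt{\rho r|Y|_U/M}$. Hence

$$\mathbb E\big[\bar q\sqrt{|H|_U}\big]\le\frac{2m}s\big(m^{-1/2}+\rho z\big).$$

Combining both bounds with (9) proves (7). ∎

**Lemma 9.** *If the score estimates are accurate, a round deactivates at least $\epsilon N/4$ elements. Every set $U$ of elements deactivated in that round satisfies*

$$\sum_{u\in U}\mathbb E\,f(u\mid S\cup J\cup R\cup R')\le(1+4\epsilon)p(U)+O(\rho^4\Delta/\epsilon).$$

*Proof.* For any $U\subseteq X$, put $Z=\sum_{t\in A:\,v_t\in U}\sigma_t$ and $z=\sqrt{r|U|/N}$. Then $\mathbb EZ=0$ and $\mathbb EZ^2\le z^2$.

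Given $j_2$, the set $W\cup P$ is symmetric in $j_2+1\ge m$ probes. Their copies of $Z$ are uncorrelated. Replacing $Z$ by their average and applying Cauchy–Schwarz gives

$$\big|\mathbb E\big[Z\cdot(\tilde F-F)(W\cup P)\big]\big|\le\eta z/\sqrt m=\nu z.\tag{10}$$

Next, fix everything except the signs of the last probe, and apply (5) to $P\setminus W$. The remainder in (5) is within $D/2$ of $D/2$, and $D$ does not depend on these signs. Pairwise independence therefore gives

$$\Big|2\,\mathbb E_\sigma[Z\,F(W\cup P)]-\sum_{t\in A\setminus W:\,v_t\in U}F_t(W)\Big|\le D\sqrt{|A|_U}.\tag{11}$$

By (10), (11), Lemmas 7 and 8, and (3), every $U$ satisfies

$$\sum_{u\in U}\operatorname{sc}(u)\le N(1+1/\rho)+\frac{2N}r\cdot6\nu\sqrt r\le N(1+13/\rho).$$

Apply this to the elements with score above $1+\epsilon$. It follows that at least $N(\epsilon/2-14/\rho)\ge\epsilon N/4$ regular elements have score at most $1+\epsilon$. All of them are deactivated.

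Now let $U$ consist of deactivated elements. In (11), write $D=\sum_iD_i$ and use

$$\sqrt{|A|_U}\le\mathbf 1[v_{t_i}\in U]+\sqrt{|H_i|_U}.$$

Subtracting the indicator terms replaces $F_{t_i}(W)$ by $F_{t_i}(W\cup H_i)$, which is at least $F_{t_i}(Y)$. Thus

$$2\,\mathbb E_\sigma[Z\,F(W\cup P)]\ge\sum_{t\in A\setminus W:\,v_t\in U}g(v_t\mid J\cup R\cup R_t)-\sum_iD_i\sqrt{|H_i|_U}.$$

Take expectations and use (6), (7) and (10). Scores in $U$ are at most $1+3\epsilon$, and $N/r\le s^2/\nu$. Hence

$$\sum_{u\in U}\mathbb E\,g(u\mid J\cup R\cup R')\le(1+3\epsilon)|U|+52\rho^2\sqrt{\nu s^2|U|}+\frac{32s^2}{\sqrt m}.$$

By the arithmetic–geometric mean inequality and (3), the last two terms total at most $\epsilon|U|+O(\rho^4\nu s^2/\epsilon)$. Multiplying by $\omega$ finishes the proof. ∎

**Lemma 10.** *Let $a,C,\zeta,\xi\ge0$, let $\emptyset=S_0\subseteq\dots\subseteq S_k$, and let $y_0,\dots,y_k\ge-\xi$. Suppose that, for $1\le j\le k$,*

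$$c(S_j\setminus S_{j-1})\le\frac jk(y_j-y_{j-1}),\qquad y_j\ge a-(1+\zeta)\frac{Ck}j-\xi.$$

*Then $y_k-c(S_k)\ge\Phi(a,C)-(\zeta+1/k)a-\xi$.*

*Proof.* Summation by parts gives $y_k-c(S_k)\ge\frac1k\sum_{j=0}^{k-1}y_j$. For $j\ge1$, we have $y_j\ge(a-Ck/j)_+-\zeta a-\xi$. The integrand defining $\Phi$ is nondecreasing and at most $a$, so the resulting Riemann sum is at least $\Phi(a,C)-a/k$. ∎

#### 4.2.2 Proof of Theorem 6

Each phase has $O(\log n)$ relevant prices, so there are $O(\log^2n)$ rounds. Everything except the scores is computed by enumeration with $n^{O(b)}$ queries.

The experiment defining a score uses $O(m\log n)$ bits. Its value is polynomially bounded, because offering the singletons ensures $|\tilde F-\tilde g(\emptyset)|\le N(1+4\eta)+2\eta$. Apply Fact B with failure probability $n^{-3}$. Use the same bits for all scores in a round, and fresh bits in each round. This costs $O(m\log^3n)$ bits in total. All estimates are accurate with probability at least $1-1/n$.

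Assume they are, and let $S_j$ be the solution after phase $j$. By Lemma 9, every element of price at most $\delta/\epsilon$ is deactivated during that phase. Let $T$ be the union of $S_j$ and one independent draw of $J\cup R\cup R'$ from each round of the phase. Step 4, (2) and Lemma 7 give

$$f(T)\le f(S_j)+O(\rho^2\Delta\log^2n).$$

Elements of price above $\delta/\epsilon$ satisfy $f(u\mid T)\le(1+4\epsilon)p(u)$ by (2). Lemma 9 covers the other elements. Also,

$$p(\mathrm{OPT})\le(1+\epsilon)\frac kjc(\mathrm{OPT})+\rho^2\Delta.$$

Taking expectations in $f(\mathrm{OPT})\le f(T)+\sum_{u\in\mathrm{OPT}}f(u\mid T)$ therefore gives

$$f(S_j)\ge f(\mathrm{OPT})-(1+9\epsilon)\frac kjc(\mathrm{OPT})-O(\rho^4\Delta\log^2n).$$

Every set accepted in phase $j$ gains at least $k/j$ times its cost, so Lemma 10 applies with $y_j=f(S_j)$. For the same reason, the profit is nonnegative even if an estimate fails. Finally, $\rho^4\log^2n=O(n^\mu)$. Rescaling $\epsilon$ proves the theorem. ∎

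#### 4.2.3 Approximation Guarantee for Weakly Submodular $f$

For fixed $\gamma<1$, Corollary 2 shows that amplification $O(\sqrt n)$ with polynomially many queries needs $\Omega(n/\log n)$ bits. Ordinary smoothing nearly attains this count. The proof is in Appendix A.

**Theorem 11.** *Fix $\gamma\in(0,1]$ and $\epsilon\in(0,1)$. For monotone $\gamma$-submodular $f$, polynomially many queries and $O(n\log n)$ random bits suffice to obtain*

$$\mathbb E\,h(\tilde S)\ge\Phi\big(f(\mathrm{OPT}),c(\mathrm{OPT})/\gamma\big)-\epsilon f(\mathrm{OPT})-O(\sqrt n\,\delta).$$

## 5 Conclusion

For submodular utilities and polynomially many queries, we determined the exponent of the trade-off between random bits and the loss from oracle error. For every fixed $\gamma<1$, reaching the optimal loss needs a nearly linear number of bits.

We have not determined the trade-off for fixed $\gamma<1$ and $B=n^\tau$ with $0<\tau<1$. There the optimal amplification lies between $\tilde\Omega(n^{1-\tau/2})$ and $O(n)$. It also remains open whether Theorem 6 can be achieved with nearly linearly many queries.

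## Appendix A: Proof of Theorem 11

Let $\epsilon=1/k$. A *sweep* with a set function $P$ starts from $S=\emptyset$. In phase $j=1,\dots,k$, it adds elements with $P(u\mid S)\ge kc(u)/j$ until none remains. We apply Lemma 10 with $y_j=P(S_j)$, $a=f(\mathrm{OPT})$ and $C=c(\mathrm{OPT})/\gamma$.

The algorithm computes both candidates below. It returns the best of them and $\emptyset$ according to $\tilde f-c$, which loses at most $2\delta$. Put $F_0=n\delta/(\epsilon\gamma)$.

**Case 1: $f(\mathrm{OPT})\ge F_0$.** Sweep with $P=\tilde f$. After phase $j$,

$$\gamma\big(f(\mathrm{OPT})-f(S_j)\big)\le kc(\mathrm{OPT})/j+2n\delta.$$

Lemma 10 gives profit at least $\Phi(a,C)-\epsilon a-4n\delta/\gamma$. This deterministic bound holds on every instance. In the present case its last term is at most $4\epsilon a$.

**Case 2: $f(\mathrm{OPT})<F_0$.** Discard the elements costing more than $F_0$, none of which lies in $\mathrm{OPT}$. Clip $f$ and $\tilde f$ to $[0,F_0]$. This preserves the error bound. It also preserves Definition 1, since $\sum_u\min\{x_u,t\}\ge\min\{\sum_ux_u,t\}$ for nonnegative numbers.

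Let $p_u$ be the largest member of $\{1,1/2,1/4,\dots\}$ that is at most $\delta/(\sqrt n\,c(u))$. Let $R$ contain each $u$ independently with probability $p_u$. Drawing $R$ takes $O(n\log n)$ bits, and $\mathbb Ec(R)\le\sqrt n\,\delta$.

Let $P(S)$ estimate $\mathbb E\tilde f(S\cup R)$ within $\delta/n$, using Fact B with failure probability $\epsilon2^{-n}$. Use the same bits for every $S$, and compute values only when needed. All $2^n$ estimates are accurate with probability at least $1-\epsilon$.

Write $e=\tilde f-f$. For $u\notin S$,

$$\mathbb E\,e(u\mid S\cup R)=\mathbb E\big[e(S\cup R)(\mathbf 1[u\in R]-p_u)/p_u\big].$$

The multipliers are independent and centered, with variances $(1-p_u)/p_u\le2\sqrt n\,c(u)/\delta$. By Cauchy–Schwarz,

$$\Big|\sum_{u\in\mathrm{OPT}\setminus S}\mathbb E\,e(u\mid S\cup R)\Big|\le\sqrt{2\sqrt n\,\delta\,c(\mathrm{OPT})}\le\epsilon c(\mathrm{OPT})+\sqrt n\,\delta/\epsilon.$$

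Sweep with $P$, and apply Definition 1 at $S_j\cup R$. If the estimates are accurate, then

$$y_j\ge a-(1+\epsilon)Ck/j-O(\sqrt n\,\delta).$$

The candidate $S_k\cup R$, with a fresh $R$, has expected profit at least $y_k-c(S_k)-O(\sqrt n\,\delta)$. Lemma 10 now gives the stated bound, up to $O(\epsilon a)$. Inaccurate estimates cost at most a further $\epsilon a$ in expectation, because $\emptyset$ is a candidate. Rescaling $\epsilon$ completes the proof. ∎
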